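\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\slc}{\mathrm{SLC}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\mx}{x^{\mathfrak m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RC}{\textsc{Ratio-Circuit}}

\title{On Lower Bounds for Minimum-Ratio Circuit Walks\\ via Straight Line Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dadush, Kober and Koh (2026) solve a linear program in $n$ variables with $O(n^2\log n\cdot\Sigma)$ minimum-ratio circuit steps, where $\Sigma$ is the total \emph{straight line complexity} of the max central path. Natura (2026) then proved that circuit walks of strongly polynomial length always exist. This raises the question of whether the minimum-ratio approach needs $\Sigma$ at all.

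We show that it does in the worst case, for two broad classes of rules. In both, the rule charges for decreasing a coordinate as Wallacher's rule does, up to any prescribed factor $K$. The first class makes no charge for increasing coordinates that are stationary along the max central path. We construct a combinatorial cube with $n$ facets on which every such rule follows the same path of $2^{n/2-1}-1=\Theta(\Sigma)$ edges, although a single edge leads to the optimum. Both algorithms of Dadush, Kober and Koh follow this path. The second class may charge for all increases, at a resolution limited by the next $\ell$ straight pieces of the max central path. It needs $\Omega(\Sigma/\ell)$ steps on a second family of instances, and we match this up to a polynomial factor on every bounded LP, for a polynomial $K$. Finally, the bound $O(n^2\log n\cdot\Sigma)$ is tight up to a constant factor for the implemented algorithm of Dadush, Kober and Koh.
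\end{abstract}

\section{Introduction}

A \emph{circuit augmentation} algorithm improves a feasible solution of a linear program (LP) by moving as far as possible along a support-minimal direction. It has many more directions at its disposal than the simplex method, and it is under no obligation to stay near the central path as an \emph{interior point method} (IPM) does.

Dadush, Kober and Koh~\cite{DKK26} showed that such an algorithm can keep up with every path-following IPM, within a factor polynomial in the number of variables. They choose circuits by a minimum-ratio rule, with weights derived from the current straight piece of the central path. This path can have exponentially many pieces~\cite{ABGJ18}, whereas Natura~\cite{Nat26} proved that the optimum is always within a strongly polynomial number of circuit steps. A circuit step may well overshoot the piece that it was designed to cross, so one may hope that the minimum-ratio approach is much faster than its analysis suggests. We study the following question.

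\begin{center}
\fbox{\parbox{0.9\textwidth}{\centering\itshape\smallskip
Can a minimum-ratio circuit rule outrun the central path that guides it?\smallskip}}
\end{center}

Throughout, we work with an LP
\begin{equation}\label{lp}
\min\{\pr{c}{x}:x\in P\},\qquad P:=\{x\in\R^n:Ax=b,\ x\ge\zero\},
\end{equation}
where $n\ge2$, the set $P$ is nonempty and bounded, and no coordinate vanishes on all of $P$. We write $g(x)$ for the optimality gap of $x\in P$. An \emph{elementary vector} is a nonzero vector of $\ker(A)$ with inclusion-minimal support.

\paragraph{Minimum-Ratio Steps}
Given weights $v,w\in[0,\infty]^n$, the \emph{charge} of $z\in\R^n$ is
\[
\pi(z):=\pr{v}{z^+}+\pr{w}{z^-}.
\]
Here $z^+$ and $z^-$ are the positive and negative parts of $z$, and we agree that $\infty\cdot0=0$ and $1/0=\infty$. The \RC{} oracle solves
\begin{equation}\label{rc}
\min\{\pr{c}{z}:Az=\zero,\ \pi(z)\le1\},
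\end{equation}
and its answer $z$ is zero or elementary. If $\pr cz<0$, the corresponding \emph{step} moves from $x$ to $x+\theta z$, with $\theta$ maximal subject to feasibility. A \emph{rule} chooses the weights for each step. Wallacher's rule~\cite{Wal89} takes $v=\zero$ and $w=1/x$.

\paragraph{Straight Line Complexity}
The \emph{max central path} of Allamigeon, Dadush, Loho, Natura and V\'egh~\cite{ADL25} is the curve
\[
\mx_i(g):=\max\{x_i:x\in P,\ g(x)\le g\},\qquad i\in[n],\ g\ge0 .
\]
Its coordinates are concave, nondecreasing and piecewise linear. For $\eta\in(0,1]$ and an interval $I$, let $\slc_\eta(\mx_i,I)$ be the least number of pieces of a continuous piecewise linear function $\psi$ with $\eta\mx_i\le\psi\le\mx_i$ on $I$. For a starting point $x^\circ\in P$, put
\[
\Sigma:=\sum_{i\in[n]}\slc_{1/2}\bigl(\mx_i,[0,g(x^\circ)]\bigr).
\]
The paper~\cite{DKK26} contains an \emph{existential algorithm} (Algorithm~1 there), which is given the max central path, and an \emph{implemented algorithm} (Algorithm~4 there), which estimates it. Its main algorithmic theorem states that the latter reaches the optimum in $O(n^2\log n\cdot\Sigma)$ steps.

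\subsection{Our Contributions}

Unrestricted weights can force any improving circuit, so by Natura's theorem a superpolynomial lower bound must restrict them. We use one condition on $w$, together with either of two conditions on $v$.

\begin{definition}\label{def:steps}
Let $K\ge2$, and let $x\in P$ have gap $g>0$. A coordinate $i$ is \emph{large} if $x_i\ge\mx_i(g)/3$, and \emph{stationary} if $\mx_i(g/K)\ge\mx_i(g)/3$. A step from $x$ is a \emph{$K$-step} if
\[
w_i\ge1/x_i\ \text{ for all }i,\qquad\text{and}\qquad w_i\le K/x_i\ \text{ for all large }i .
\]
\begin{enumerate}
\item A $K$-step is \emph{permissive} if $v_i=0$ for every stationary $i$.
\item A $K$-step has \emph{look-ahead $\ell$}, for an integer $\ell\ge1$, if there is $\hat g\in[0,g]$ such that
\[
v_i\le K/\mx_i(\hat g)\qquad\text{and}\qquad\slc_{1/K}(\mx_i,[\hat g,g])\le\ell\qquad\text{for all }i .
\]
\end{enumerate}
\end{definition}

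A permissive rule may put any weights $v_i$, even infinite ones, on the coordinates that are not stationary. Look-ahead $\ell$ models a rule that follows the central path for $\ell$ straight segments, and then measures increases against the point it has reached. Neither condition limits what the rule knows or computes. For $K\ge\max\{2n,16\}$, Wallacher's steps and all steps of the existential algorithm are permissive and have look-ahead $1$ (Lemma~\ref{lem:known}). We show that each of the two properties is an obstacle by itself.

\begin{theorem}\label{thm:cube}
For every $d\ge1$ and $K\ge2$, there are an LP with $n=2d+2$ variables and a vertex $x^\circ$ with the following properties.
\begin{enumerate}
\item The feasible region is combinatorially a $(d+1)$-cube, and $x^\circ$ is adjacent to an optimal vertex.
\item $2^{d-1}\le\Sigma\le10\cdot2^d$.
\item Every sequence of permissive $K$-steps from $x^\circ$ to the optimal face follows the same path of $2^d-1$ edges, one edge per step. In each step, \eqref{rc} has a unique optimal solution.
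\end{enumerate}
\end{theorem}

The instance is nondegenerate and has no redundant inequality. All iterates are vertices, so rounding to a vertex between steps does not help. The theorem also applies to a rule that knows the optimal solution and the entire central path.

\begin{corollary}\label{cor:algs}
On the instance constructed for Theorem~\ref{thm:cube} with $K=\max\{2n,16\}$, both algorithms of~\cite{DKK26} take $2^{n/2-1}-1$ steps to reach the optimal face.
\end{corollary}

Thus neither algorithm has a strongly polynomial step bound. The factor $n^2\log n$ in the analysis cannot be improved either, at any magnitude of $\Sigma$ between $n$ and $2^{n/2}$.

\begin{theorem}\label{thm:tight}
For all integers $n,d$ with $\log_2n\le d\le(n-7)/2$, there are an LP with $n$ variables and a starting vertex such that $\Sigma=\Theta(2^d)$ and the implemented algorithm of~\cite{DKK26} takes $\Omega(n^2\log n\cdot\Sigma)$ steps.
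\end{theorem}

We next allow charges on all coordinates and bound the look-ahead instead. The rule may choose a different look-ahead in each step.

\begin{theorem}\label{thm:lower}
For every $d\ge5$ and $K\ge2$, there are an LP with $n=4d+5$ variables and a vertex $x^\circ$, adjacent to an optimal vertex, such that $2^{d-1}\le\Sigma\le11\cdot2^d$ and the following holds. If a sequence of $K$-steps with look-aheads $\ell_1,\dots,\ell_M$ leads from $x^\circ$ to an optimal solution, then
\[
\ell_1+\dots+\ell_M>2^d/16\ge\Sigma/176 .
\]
\end{theorem}

On this instance, the total look-ahead must be a constant fraction of the number of pieces of the whole path. In particular, look-ahead $\ell$ requires $\Omega(\Sigma/\ell)$ steps. This dependence on $\Sigma$ and $\ell$ is the right one.

\begin{theorem}\label{thm:upper}
There is $K=O(n^{11}\log n)$ such that for every LP~\eqref{lp}, every $x^\circ\in P$ and every integer $\ell\ge1$, some sequence of
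\[
O\bigl(n^5\log n\cdot\lceil\Sigma/\ell\rceil\bigr)
\]
$K$-steps with look-ahead $\ell$ leads from $x^\circ$ to an optimal solution.
\end{theorem}

Theorem~\ref{thm:upper} is an existence statement. Up to polynomial factors, it interpolates between the bound of~\cite{DKK26} at $\ell=1$ and that of~\cite{Nat26} at $\ell=\Sigma$. Those papers have better polynomials at the two ends. The theorem also shows that our condition on $w$ alone does not force long walks.

All our lower bounds concern the exact oracle~\eqref{rc} with the true objective $c$. The coefficients have encoding length exponential in $d$. The instances of Theorems~\ref{thm:tight} and~\ref{thm:lower} are products with redundant inequalities, and these two theorems, unlike Theorem~\ref{thm:cube}, do not allow additional rounding steps.

\subsection{Technical Overview}

Our cube has a path of vertices $x^{(k)}$, $0\le k<2^d$, where $x^{(k)}$ has cost $t^{2k}$ for a large parameter $t$. One coordinate, $p_0$, takes the value $t^k$ at $x^{(k)}$. Its max central path is therefore a discretized square root, which makes $\Sigma$ large.

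The same coordinate slows down the oracle. At $x^{(k)}$, the directions to all better vertices gain nearly the same amount: their gains differ by a fraction of order $t^{-2}$. However, the edge to $x^{(k-1)}$ keeps a fraction $t^{-1}$ of $p_0$, while the other directions keep at most $t^{-2}$. Once $t\ge8nK$, this saving in charge outweighs every other effect of the weights. The coordinates that grow along the edge are stationary, so a permissive rule does not charge for them.

For bounded look-ahead, we add a triangle with coordinates $u_1,u_2\ge0$, cost $u_1+u_2$, and redundant inequalities $u_2+\eps u_1\ge0$ and $u_1+\eps u_2\ge0$. At $(g,0)$, the first of these has the small slack $\eps g$, and the oracle is reluctant to use it up. The step therefore ends at $(0,g')$ with $g'\ge\eps g$, unless $v$ is large enough to notice an increase of size $\eps g$. The cube limits how large $v$ can be. With $d$ values of $\eps$, one for each dyadic range of $\ell$, no step advances more than a constant multiple of its look-ahead.

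For the upper bound, we steer towards a target point $y$. A coordinate that has once become comparable to its target value is kept from growing much again. If many consecutive steps add no such coordinate, the dual solutions of the oracle show that each step enlarges a certain zonotope by a factor $1+\Omega(n^{-3})$. Since the zonotope lies in a small box, this cannot go on for long.

\subsection{Related Work}

The circuit diameter was introduced in~\cite{BFH15}. Dadush, Koh, Natura and V\'egh~\cite{DKNV24} bounded it in terms of circuit imbalances, and Natura~\cite{Nat26} proved the bound $O(m^2\log m)$ for $m$ equations. The idea of \emph{trapped} coordinates in Section~\ref{sec:upper} comes from these two papers.

The closest earlier lower bound is due to McCormick and Shioura~\cite{MS00}, who showed that Wallacher's rule is not strongly polynomial, even for networks. Their result concerns that single rule. The long steps of~\cite{DKK26} are designed to overcome its slow convergence, and we know of no earlier lower bound that applies to them. Strongly polynomial algorithms for general LP have recently been announced by OpenAI and by Li, Tang and Fang; see~\cite{LTF26}. They use different methods, and our results concern only the rules described above.

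Exponential straight line complexity was discovered by Allamigeon, Benchimol, Gaubert and Joswig~\cite{ABGJ18}, and was obtained on a cube by Allamigeon, Gaubert and Vandame~\cite{AGV22}. Kaul and V\'egh~\cite{KV26} explained the former example as an approximation of the square root, and Lemma~\ref{lem:slc}(ii) uses their three-point argument. These bounds apply to trajectories that stay near the central path, which circuit walks need not do.

Our polytope is a projective image of a Klee--Minty type cube~\cite{KM72,AZ99}. It is built by repeated reflections, as in~\cite{BN01,KP11}, and its recursion is close to that of~\cite{ABGJ18}. Cubes with large planar shadows go back to Goldfarb~\cite{Gol94}, and shadows inscribed in a parabola appear in~\cite{BDHM25}. What is new here is the behavior of the minimum-ratio oracle on such a cube, uniformly over the weights. Redundant inequalities were used to mislead IPMs by Deza, Nematollahi and Terlaky~\cite{DNT08}.

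\subsection{Paper Organization}

Section~\ref{sec:prelim} states what we need about the oracle and the algorithms of~\cite{DKK26}. Section~\ref{sec:cube} constructs the cube and proves Theorem~\ref{thm:cube} and Corollary~\ref{cor:algs}. Section~\ref{sec:triangle} proves Theorems~\ref{thm:tight} and~\ref{thm:lower}, and Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}.

\section{Preliminaries}\label{sec:prelim}

\subsection{The \RC{} Oracle}

All our steps have $w\ge1/x$. Hence
\begin{equation}\label{eq:feas}
x+z\in P\qquad\text{for every feasible solution $z$ of \eqref{rc}},
\end{equation}
and \eqref{rc} has an optimal solution. If its value is $-\lambda<0$, then LP duality gives a vector $s\in\R^n$ with
\begin{equation}\label{eq:dual}
\pr sz=\pr cz\ \text{ for all }z\in\ker(A),\qquad-\lambda v\le s\le\lambda w .
\end{equation}
For this, and for the fact that a basic optimal solution is zero or elementary, see~\cite[\S2.1]{DKK26}.

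\subsection{The Algorithms of Dadush, Kober and Koh}\label{sec:algs}

Among the results of the introduction, only Corollary~\ref{cor:algs} and Theorem~\ref{thm:tight} depend on this subsection. Let $f:=121120\,n^8(3n)^{5n}$, which is the quantity $f_1(n)$ of~\cite{DKK26}.

\paragraph{The existential algorithm}
This algorithm takes Wallacher steps and \emph{long steps}. By~\cite[\S3 and \S3.1]{DKK26}, a long step from a point $x$ of gap $g$ is determined by the following data. There are a number $\hat g<g/f$, an interval $[g_0,g_1]\supseteq[\hat g,g]$ and a partition $(B,N)$ of $[n]$ such that, for all $g'\in[g_0,g_1]$,
\begin{equation}\label{eq:polar}
\frac14\le\frac{\mx_i(g')}{\mx_i(g_1)}\le1\quad(i\in B),\qquad
\frac{g'}{g_1}\le\frac{\mx_i(g')}{\mx_i(g_1)}\le\frac{4g'}{g_1}\quad(i\in N).
\end{equation}
There are also vectors $y$ and $y'$, called $y^{(p)}$ and $y^{(p+1)}$ there, with $y\in P$, $g(y)\le f\hat g/(32n^2)$ and $y'_N\ge\mx_N(\hat g)$. With $S:=\{i\in N:x_i\le3ny_i\}$, the weights are
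\[
(v_i,w_i)=\begin{cases}
(0,\ 2n/x_i)&i\in B,\\
(0,\ 1/x_i)&i\in N\setminus S,\\
(1/(2y'_i),\ \infty)&i\in S .
\end{cases}
\]
The short proof of the next lemma is in Appendix~\ref{app}.

\begin{lemma}\label{lem:known}
Let $K\ge\max\{2n,16\}$. Wallacher steps and the long steps of the existential algorithm are permissive $K$-steps with look-ahead $1$.
\end{lemma}

\paragraph{The implemented algorithm}
This algorithm works in rounds~\cite[\S4.4]{DKK26}. A round starts with
\[
T:=\lceil n\log(4f)\rceil=\Theta(n^2\log n)
\]
Wallacher steps. Note that $2^T\ge f>128n^4$. Before these steps, at gap $g$, the algorithm computes estimates $\lambda$ and $\hat x$ that satisfy~\cite[\S4.1]{DKK26}
\[
g/n\le\lambda\le g,\qquad\mx(g)/(2n)\le\hat x\le2\mx(g).
\]
After the steps, at gap $g'$, it computes $\lambda'$ and $\hat x'$ with the same guarantees. It then tries to identify $(B,N)$. The round contains further steps only if every $i$ satisfies $\hat x'_i/\hat x_i\ge1/(16n)$ or $\hat x'_i/\hat x_i\le16n^2\lambda'/\lambda$.

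\begin{lemma}\label{lem:test}
Suppose that the $T$ Wallacher steps of a round reduce the gap from $g$ to $g'>0$. If some coordinate $i$ satisfies
\[
64n^4\,\frac{g'}{g}<\frac{\mx_i(g')}{\mx_i(g)}<\frac1{64n^2},
\]
then the round contains no further step.
\end{lemma}

\begin{proof}
The ratio $\hat x'_i/\hat x_i$ is within a factor $4n$ of $\mx_i(g')/\mx_i(g)$, and $\lambda'/\lambda\le ng'/g$. So $i$ fails both tests.
\end{proof}

\section{The Lower Bound for Permissive Steps}\label{sec:cube}

\subsection{Constructing the Cube}

Fix $d\ge1$ and $t\ge5$. The variables are $p_0,q_0,\dots,p_d,q_d$, and we also use these names as coordinate indices. Put $\tau_j:=t^{2^j-1}$, and for $0\le j\le d$ define the linear forms
\[
\alpha_j:=p_0+q_0+\sum_{i=1}^jp_i,\qquad
\beta_j:=p_0+q_0-\sum_{i=1}^j\frac{p_i}{\tau_i}.
\]
Our LP is
\begin{equation}\label{cube}
\begin{aligned}
\min\quad&\alpha_d\\
\text{s.t.}\quad&p_j+q_j=\tau_j\beta_{j-1}-\alpha_{j-1}\qquad(j\in[d]),\\
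&\beta_d=1,\qquad p,q\ge\zero .
\end{aligned}
\end{equation}
Let $Q$ be its feasible region. For $0\le k<2^d$, define
\[
m_d(k):=k,\qquad m_{j-1}(k):=\min\{m_j(k),\,2^j-1-m_j(k)\}\quad(j\in[d]).
\]
By downward induction on $j$, the sequence $m_j(0),m_j(1),\dots$ is an initial part of the zigzag
\begin{equation}\label{eq:zigzag}
0,1,\dots,2^j-1,\quad2^j-1,\dots,1,0,\quad0,1,\dots
\end{equation}
Let $F_j(\mu):=(t^\mu-t^{2^j-1-\mu})^+$. Define the point $x^{(k)}$ by
\begin{equation}\label{eq:vertex}
p_0=t^k,\quad q_0=0,\quad p_j=t^kF_j\bigl(m_j(k)\bigr),\quad q_j=t^kF_j\bigl(2^j-1-m_j(k)\bigr)\quad(j\in[d]).
\end{equation}
Let $\bar x^{(k)}$ be the same point with the values of $p_0$ and $q_0$ exchanged.

\begin{lemma}\label{lem:cube}
The set $Q$ is a polytope combinatorially equivalent to a $(d+1)$-cube. Its vertices are $x^{(k)}$ and $\bar x^{(k)}$ for $0\le k<2^d$, and both have cost $t^{2k}$. The vertex $x^{(k)}$ is adjacent to $x^{(k-1)}$ for $k\ge1$, and $x^{(2^d-1)}$ is adjacent to $x^{(0)}$.
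\end{lemma}

\begin{proof}
Let $Q_j$ be the set of nonnegative $(p_0,q_0,\dots,p_j,q_j)$ that satisfy $p_0+q_0=1$ and the first $j$ equations of~\eqref{cube}. We prove the following by induction. The set $Q_j$ is a combinatorial $(j+1)$-cube, whose vertices arise by setting one variable of each pair to zero. At a vertex, $(\alpha_j,\beta_j)=(t^{m_j},t^{-m_j})$ for some $m_j\in\{0,\dots,2^j-1\}$, and each value of $m_j$ corresponds to exactly one choice of zeros in the pairs $1,\dots,j$.

This is clear for $j=0$. At a vertex of $Q_{j-1}$ with $m_{j-1}=\mu<2^{j-1}$, the right-hand side of equation $j$ is $t^{2^j-1-\mu}-t^\mu>0$. It is therefore positive on all of $Q_{j-1}$, and $Q_j$ is combinatorially a prism over $Q_{j-1}$. The choice $p_j=0$ gives $m_j=\mu$. The choice $q_j=0$ gives $\alpha_j=\tau_j\beta_{j-1}$ and $\beta_j=\alpha_{j-1}/\tau_j$, that is, $m_j=2^j-1-\mu$. This completes the induction. In both cases $p_j=F_j(m_j)$ and $q_j=F_j(2^j-1-m_j)$.

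A nonnegative solution of the $d$ homogeneous equations with $p_0+q_0=0$ is zero. So these solutions form the cone over $Q_d$. As $\beta_d>0$ on $Q_d$, the section $Q$ of this cone is projectively equivalent to $Q_d$. A vertex with $m_d=k$ is scaled by $t^k$, which gives~\eqref{eq:vertex} and the cost $t^{2k}$.

By~\eqref{eq:zigzag}, the zero in pair $j$ changes between $x^{(k-1)}$ and $x^{(k)}$ exactly when $k\equiv2^{j-1}\pmod{2^j}$. This holds for exactly one $j\in[d]$, so the two vertices are adjacent. Finally, $m_{d-1}(2^d-1)=0$, so the zeros of $x^{(2^d-1)}$ and $x^{(0)}$ differ only in pair $d$.
\end{proof}

The optimal value is $1$, and $x^{(k)}$ has gap $\gamma_k:=t^{2k}-1$. The next lemma describes how the coordinates change along the path.

\begin{lemma}\label{lem:env}
For each coordinate $i\ne q_0$ there are positive numbers $U_i(k)$, $0\le k<2^d$, such that the following hold whenever the indices are in range.
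\begin{enumerate}
\item $U_i(k-1)\le U_i(k)\le t^2U_i(k-1)$.
\item $x^{(k)}_i\le U_i(k)$. If $x^{(k)}_i>0$, then $x^{(k)}_i\ge(1-1/t)U_i(k)$.
\item If $x^{(k-1)}_i>x^{(k)}_i$, then $U_i(k-1)=U_i(k)$.
\item If $x^{(k-1)}_i<x^{(k)}_i$, then $x^{(k-1)}_i\le x^{(k)}_i/t$, and $U_i(k-2)\le U_i(k)/t^2$ when $k\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i=p_0$, take $U_i(k):=t^k$. Otherwise $i\in\{p_j,q_j\}$ with $j\ge1$, and $x^{(k)}_i=t^kF_j(\mu(k))$, where $\mu$ is $m_j$ or $2^j-1-m_j$. Take $U_i(k):=t^{k+\mu(k)}$. Part (i) follows from $|\mu(k)-\mu(k-1)|\le1$, and (ii) from the definition of $F_j$.

The function $F_j$ is nondecreasing and satisfies $F_j(\nu+1)\ge tF_j(\nu)$. So there are two cases. If $\mu(k-1)=\mu(k)+1$, then $x^{(k-1)}_i\ge x^{(k)}_i$ and $U_i(k-1)=U_i(k)$. If $\mu(k-1)\le\mu(k)$, then $x^{(k-1)}_i\le x^{(k)}_i/t$. This proves (iii) and the first claim of (iv).

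For the second claim we need $\mu(k-2)\le\mu(k)$. This is clear if $\mu(k-1)<\mu(k)$. If $\mu(k-1)=\mu(k)$, then this value is $0$ or $2^j-1$ by~\eqref{eq:zigzag}. It is not $0$, since $x^{(k)}_i>0$. Hence it is the maximum of $\mu$.
\end{proof}

\subsection{The Max Central Path of the Cube}

Let $x\in Q$ have gap at most $g$, and write it as a convex combination of vertices. If $\rho_r$ is the total weight on $x^{(r)}$ and $\bar x^{(r)}$, then
\begin{equation}\label{eq:conv}
\sum_r\rho_r=1,\qquad\sum_r\rho_rt^{2r}\le1+g .
\end{equation}

\begin{lemma}\label{lem:large}
Let $1\le k<2^d$ and $2\le K\le t^2$. At the point $x^{(k)}$, every positive coordinate is large, and every coordinate with $x^{(k-1)}_i>x^{(k)}_i$ is stationary.
\end{lemma}

\begin{proof}
Neither statement concerns $q_0$, so let $i\ne q_0$. For $x\in Q$ of gap at most $\gamma_k$, Lemma~\ref{lem:env}(i),(ii) and~\eqref{eq:conv} give
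\[
x_i\le\sum_r\rho_rU_i(r)\le U_i(k)\sum_r\rho_r\bigl(1+t^{2(r-k)}\bigr)\le2U_i(k).
\]
Hence $(1-1/t)U_i(k)\ge\mx_i(\gamma_k)/3$. The first statement now follows from Lemma~\ref{lem:env}(ii). For the second, note that $\gamma_{k-1}\le\gamma_k/t^2\le\gamma_k/K$. By Lemma~\ref{lem:env}(ii),(iii),
\[
\mx_i(\gamma_k/K)\ge x^{(k-1)}_i\ge(1-1/t)U_i(k)\ge\mx_i(\gamma_k)/3 .\qedhere
\]
\end{proof}

Write $H:=\mx_{p_0}$ and $\Gamma:=\gamma_{2^d-1}$.

\begin{lemma}\label{lem:slc}
The max central path of~\eqref{cube} has the following properties.
\begin{enumerate}
\item $H(g)\le\sqrt{1+g}$ for all $g\ge0$, and $H(\gamma_k)=t^k$.
\item If $\eta>2/t$ and $\slc_\eta(H,I)\le\ell$, then $I$ contains at most $2\ell$ of the numbers $\gamma_k$.
\item $2^{d-1}\le\sum_i\slc_{1/2}(\mx_i,[0,\Gamma])\le10\cdot2^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By~\eqref{eq:conv} and Jensen's inequality, $p_0\le\sum_r\rho_rt^r\le\sqrt{1+g}$. For $g=\gamma_k$, the vertex $x^{(k)}$ attains this bound.

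(ii) We have $\gamma_k=(1-\rho)\gamma_{k-1}+\rho\gamma_{k+1}$ with $\rho=1/(t^2+1)$. If $\psi\le H$ is affine on $[\gamma_{k-1},\gamma_{k+1}]$, then
\[
\psi(\gamma_k)\le t^{k-1}+\rho t^{k+1}\le2t^{k-1}<\eta H(\gamma_k).
\]
So no piece of an approximation contains three of the numbers $\gamma_k$.

(iii) The lower bound follows from (ii). For the upper bound we count the pieces of $\mx_i$ itself. It is the least concave nondecreasing function above the points $(g(x),x_i)$, where $x$ ranges over the vertices. Each piece starts at an extreme point of the convex hull of these points. In particular, $p_0$ and $q_0$ have at most $2^d$ pieces each.

Let $i\in\{p_j,q_j\}$ with $j\ge1$, and split $0,\dots,2^d-1$ into $2^{d-j+1}$ blocks of $2^{j-1}$ consecutive indices. On a block, $m_j(k)$ is a constant plus or minus $k$, and $x^{(k)}_i$ is either always zero or always positive. By~\eqref{eq:vertex}, $x^{(k)}_i$ is then an affine function of $t^{2k}$, so the points of a block are collinear. Thus $\mx_i$ has at most $2^{d-j+2}$ pieces. The total is at most $2\cdot2^d+2\sum_{j\ge1}2^{d-j+2}=10\cdot2^d$.
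\end{proof}

\subsection{Forcing the Next Edge}

We now show that the oracle chooses the same edge for all permissive weights. The proof builds from the weights a linear function that exposes this edge.

\begin{proposition}\label{prop:edge}
Let $n=2d+2$, $K\ge2$, $t\ge8nK$ and $1\le k<2^d$. For every permissive $K$-step from $x^{(k)}$, problem~\eqref{rc} has a unique optimal solution, and it is a positive multiple of $e:=x^{(k-1)}-x^{(k)}$.
\end{proposition}

\begin{proof}
Let $D:=\{i:e_i<0\}$, so that $p_0\in D$ and $q_0\notin D$. By Lemma~\ref{lem:large}, we have $1\le w_ix^{(k)}_i\le K$ for $i\in D$, and $v_i=0$ whenever $e_i>0$. Hence the linear function $\varphi(x):=\sum_{i\in D}w_ix_i$ satisfies
\begin{equation}\label{eq:phi}
\pi(z)\ge-\varphi(z)\ \text{ for all }z,\qquad\pi(e)=-\varphi(e)>0 .
\end{equation}
Put $\eps:=1/t$, $\Phi:=\varphi(x^{(k)})$ and $\omega:=w_{p_0}t^k$. Then $1\le\omega\le\Phi\le nK$, so $\eps\Phi\le1/8$. The term of $p_0$ and Lemma~\ref{lem:env}(iv) give $\eps\omega\le\varphi(x^{(k-1)})\le\eps\Phi$. Define
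\[
\kappa:=\frac{\Phi-\varphi(x^{(k-1)})}{1-\eps^2}\in[(1-\eps)\Phi,\,2\Phi],\qquad
\Psi(x):=\kappa\,t^{-2k}\pr cx-\varphi(x).
\]
By the choice of $\kappa$,
\begin{equation}\label{eq:value}
\Psi(x^{(k)})=\Psi(x^{(k-1)})=\kappa\eps^2-\varphi(x^{(k-1)})\le2\eps^2\Phi-\eps\le-3\eps/4 .
\end{equation}
We claim that $\Psi$ is strictly larger at every other vertex.

\emph{Vertices $x^{(r)}$ with $r\le k-2$.} For $i\in D$, Lemma~\ref{lem:env} gives
\[
x^{(r)}_i\le U_i(k-2)\le\eps^2U_i(k)\le2\eps^2x^{(k)}_i .
\]
As costs are positive, $\Psi(x^{(r)})\ge-2\eps^2\Phi\ge-\eps/4$.

\emph{Vertices $x^{(r)}$ with $r>k$.} Let $G:=t^{2(r-k)}$. For $i\in D$, Lemma~\ref{lem:env} gives
\[
x^{(r)}_i\le GU_i(k)\le(1+2\eps)Gx^{(k)}_i .
\]
For $p_0$ we have the better bound $t^r\le\eps Gt^k$. Therefore
\[
\varphi(x^{(r)})\le G\bigl((1+2\eps)(\Phi-\omega)+\eps\omega\bigr)\le G\bigl((1+2\eps)\Phi-\omega\bigr),
\]
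and $\Psi(x^{(r)})=\kappa G-\varphi(x^{(r)})\ge G(\omega-3\eps\Phi)>0$.

\emph{Vertices $\bar x^{(r)}$.} For every $r$, we have $\Psi(\bar x^{(r)})=\Psi(x^{(r)})+w_{p_0}t^r>\Psi(x^{(r)})$.

Comparing with~\eqref{eq:value} proves the claim. So the minimizers of $\Psi$ on $Q$ form the edge $[x^{(k)},x^{(k-1)}]$. Let $z$ be feasible for~\eqref{rc}. By~\eqref{eq:feas} we have $\Psi(z)\ge0$, and with~\eqref{eq:phi} this gives
\[
\kappa\,t^{-2k}\pr cz\ge\varphi(z)\ge-\pi(z)\ge-1 .
\]
The vector $e/\pi(e)$ attains equality throughout. Conversely, equality forces $\Psi(z)=0$ and $\varphi(z)=-1$. The first condition puts $x^{(k)}+z$ on the edge, and the second then gives $z=e/\pi(e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Take~\eqref{cube} with an integer $t\ge8nK$, and let $x^\circ:=x^{(2^d-1)}$. Parts (i) and (ii) follow from Lemmas~\ref{lem:cube} and~\ref{lem:slc}. By Proposition~\ref{prop:edge}, a permissive $K$-step from $x^{(k)}$ ends at $x^{(k-1)}$, which proves (iii).
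\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:algs}]
For the existential algorithm, apply Lemma~\ref{lem:known}. For the implemented algorithm, consider a round that starts at $x^{(k)}$. Its Wallacher steps follow the path, and reach the optimum if $k\le T$. Otherwise they end at $x^{(k-T)}$, and
\[
H(\gamma_{k-T})/H(\gamma_k)=t^{-T},\qquad\gamma_{k-T}/\gamma_k\le t^{-2T}.
\]
Since $t^T>64n^4$, Lemma~\ref{lem:test} shows that the next round starts at $x^{(k-T)}$.
\end{proof}

\section{The Lower Bound for Bounded Look-Ahead}\label{sec:triangle}

\subsection{A Triangle with Redundant Inequalities}

For a finite set $E\subset(0,1/2]$, let $\Delta_E$ be the set of nonnegative solutions of
\[
u_0+u_1+u_2=\Gamma,\qquad r_{1,\eps}=u_1+\eps u_2,\qquad r_{2,\eps}=u_2+\eps u_1\qquad(\eps\in E).
\]
This is a triangle described by $2|E|+3$ variables. We consider the LP
\begin{equation}\label{prod}
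\min\ \alpha_d+u_1+u_2\quad\text{over}\quad Q\times\Delta_E .
\end{equation}
Its max central path is the concatenation of those of the two factors. For $g\in[0,\Gamma]$, we have $\mx_{u_0}(g)=\Gamma$, and $\mx_i(g)=g$ for every other coordinate of $\Delta_E$. So each coordinate of $\Delta_E$ has straight line complexity $1$ on $[0,\Gamma]$.

A \emph{side point} is a feasible point whose cube part is $x^{(0)}$ and which has $(u_1,u_2)=(g,0)$ or $(0,g)$. Its gap is $g$. We start at the side point $x^\circ$ with $(u_1,u_2)=(\Gamma,0)$, which is a vertex adjacent to an optimal vertex.

Consider a side point with $(u_1,u_2)=(g,0)$ and $g>0$; the other case is symmetric. The feasible improving directions within $\Delta_E$ are the positive multiples of the vectors $z(\sigma)$, $\sigma\ge0$, whose entries are
\begin{equation}\label{eq:z}
\begin{array}{c|ccccc}
\text{coordinate}&u_0&u_1&u_2&r_{1,\eps}&r_{2,\eps}\\ \hline
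z(\sigma)/g&1&-(1+\sigma)&\sigma&-1-(1-\eps)\sigma&(1-\eps)\sigma-\eps
\end{array}
\end{equation}

\begin{lemma}\label{lem:side}
Consider a $K$-step from a side point of gap $g>0$. Suppose that $gv_i\le V$ for all coordinates $i$ of $\Delta_E$, where $K\le V<\infty$.
\begin{enumerate}
\item The step ends at a side point of gap $g\sigma/(1+\sigma)$, for some minimizer $\sigma\ge0$ of $\pi(z(\sigma))$.
\item If $\eps\in E$ and $1/\eps>nV$, then the new gap is at least $\eps g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The coordinates $u_1$ and $r_{1,\eps}$ have value $g$. They are large, so their weights $w_i$ are at most $K/g$. No other coordinate decreases along $z(1)$. Hence $z(1)$ has finite charge, and the optimal value of~\eqref{rc} is negative. The oracle returns an elementary vector, and such a vector is supported in one factor of the product. This factor is $\Delta_E$, because $x^{(0)}$ is optimal in $Q$. All $z(\sigma)$ have cost $-g$, so the oracle selects one of least charge. The step ends when $u_1=0$, and then $u_2=g\sigma/(1+\sigma)$.

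(ii) Let $\sigma_\eps:=\eps/(1-\eps)$. The coordinate $r_{2,\eps}$ has value $\eps g$, so its weight $w_i$ is at least $1/(\eps g)$. Take $\sigma<\sigma_\eps$ with $\pi(z(\sigma))<\infty$, and raise it to $\sigma_\eps$. By~\eqref{eq:z}, the charge of $r_{2,\eps}$ falls at rate at least $1/\eps-1$. The charge of any other coordinate rises at rate at most $V$. Since $1/\eps-1>(n-1)V$, the total charge falls. Thus every minimizer is at least $\sigma_\eps$, and $\sigma_\eps/(1+\sigma_\eps)=\eps$.
\end{proof}

\subsection{Bounding the Progress of a Step}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=4d+5$, choose an integer $t\ge8nK$, and take~\eqref{prod} with $E:=\{t^{-2^j}:j\in[d]\}$. By Lemma~\ref{lem:slc},
\[
2^{d-1}\le\Sigma\le10\cdot2^d+2d+3\le11\cdot2^d .
\]

We claim that a $K$-step with look-ahead $\ell\le2^d/16$, taken from a side point of gap $g\ge t^{2^d}$, ends at a side point of gap at least $t^{-14\ell}g$.

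Let $k<2^d$ be maximal with $\gamma_k\le g$. Then $k\ge2^{d-1}>2\ell$ and $g<t^{2k+2}$. Let $\hat g$ be as in Definition~\ref{def:steps}. By Lemma~\ref{lem:slc}(ii), the interval $[\hat g,g]$ contains at most $2\ell$ of the numbers $\gamma_r$. Hence
\[
\hat g>\gamma_{k-2\ell}\ge t^{2k-4\ell}/2 .
\]
Every coordinate $i$ of $\Delta_E$ has $\mx_i(\hat g)\ge\hat g$, and so
\[
gv_i\le Kg/\hat g\le V:=2Kt^{4\ell+2},\qquad\text{where }nV<t^{4\ell+3}.
\]
Let $j$ be minimal with $2^j\ge4\ell+3$. As $4\ell+3\le7\ell\le2^d$, we have $j\le d$ and $2^j\le14\ell$. Lemma~\ref{lem:side} with $\eps=t^{-2^j}$ proves the claim.

Now suppose that $\ell_1+\dots+\ell_M\le2^d/16$. The initial gap is $\Gamma\ge t^{2^{d+1}-3}$. By the claim and induction, every iterate is a side point whose gap $g$ satisfies
\[
\log_tg\ge2^{d+1}-3-\tfrac{14}{16}\,2^d\ge2^d,
\]
where the last inequality uses $d\ge5$. So the final iterate is not optimal.
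\end{proof}

\subsection{Tightness of the Iteration Bound}

The same product proves Theorem~\ref{thm:tight}. We choose $t$ so that the Wallacher steps of one round cover one piece of $H$.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $T$ be as in Section~\ref{sec:algs}. Take~\eqref{prod} with $t:=2^T$ and $E:=\{1/4\}$. This LP has $2d+7$ variables. Add $n-2d-7$ further variables, each fixed to $1$ by its own equation; they take no part in any step. By Lemma~\ref{lem:slc} and $n\le2^d$, we have $2^{d-1}\le\Sigma\le11\cdot2^d$.

For Wallacher's weights at a side point, \eqref{eq:z} gives
\[
\pi(z(\sigma))=(1+\sigma)+(1+\tfrac34\sigma)+(1-3\sigma)^+ .
\]
The unique minimizer is $\sigma=1/3$. By Lemma~\ref{lem:side}(i), each Wallacher step leads to a side point and divides the gap by $4$. So $T$ such steps divide it by $t^2$.

For $0\le a<2^d$, let $g_a:=\Gamma t^{-2a}$ and $k:=2^d-1-a$. Then $g_a=t^{2k}-t^{-2a}\in[\gamma_k,t^{2k}]$, and Lemma~\ref{lem:slc}(i) gives $t^k\le H(g_a)\le2t^k$. For $a\le2^d-2$, the bound $t>128n^4$ now yields
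\[
64n^4\,\frac{g_{a+1}}{g_a}=\frac{64n^4}{t^2}<\frac1{2t}\le\frac{H(g_{a+1})}{H(g_a)}\le\frac2t<\frac1{64n^2}.
\]
By Lemma~\ref{lem:test}, a round that starts at a side point of gap $g_a$ consists of exactly $T$ steps, and ends at a side point of gap $g_{a+1}$. The algorithm therefore takes at least $T(2^d-1)=\Omega(n^2\log n\cdot\Sigma)$ steps.
\end{proof}

\section{A Matching Upper Bound}\label{sec:upper}

We return to an arbitrary LP~\eqref{lp}. The next proposition reaches the cost of any target $y\in P$ with weights whose resolution is that of $y$.

\begin{proposition}\label{prop:target}
Let $\Lambda:=8n^2$. There is an integer $M=O(n^5\log n)$, depending only on $n$, with the following property. For all $x^\circ,y\in P$, some sequence of at most $M$ steps leads from $x^\circ$ to a point of cost at most $\pr cy$, and the weights at each iterate $x$ satisfy
\[
1/x\le w\le\Lambda/x,\qquad v\le n\Lambda^2M/y .
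\]
\end{proposition}

Let $J_0$ be the largest integer $J\ge0$ that satisfies
\begin{equation}\label{eq:J}
\Bigl(1+\frac1{14n^3}\Bigr)^J\le\bigl(1+(n+3)J\bigr)^n .
\end{equation}
Then $J_0=O(n^4\log n)$, and we set $M:=(n+1)(J_0+1)$.

Call a coordinate $i$ \emph{trapped} if $x_i\le2y_i$ holds at the current iterate or held at an earlier one. Let $S$ be the set of trapped coordinates, and $L:=[n]\setminus S$. As long as the \emph{excess} $\delta:=\pr c{x-y}$ is positive, we use the weights
\begin{equation}\label{eq:weights}
w_i:=\begin{cases}\Lambda/x_i&i\in S,\\ 1/x_i&i\in L,\end{cases}
\qquad
v_i:=\begin{cases}\Lambda/y_i&x_i\le2y_i,\\ n\Lambda^2M/y_i&x_i>2y_i.\end{cases}
\end{equation}
Suppose for a contradiction that the excess is still positive after $M$ steps. The next two lemmas concern these $M$ steps. A step is \emph{idle} if it does not enlarge $S$.

\begin{lemma}\label{lem:idle}
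The following statements hold.
\begin{enumerate}
\item Every trapped coordinate satisfies $x_i\le(n+3)y_i$. The increases of a coordinate $i$ while it is in $L$ add up to at most $y_i/\Lambda$.
\item An idle step from a point $x$ with excess $\delta$ reduces the excess by at least $\delta/n$. Moreover, there is $s\in\R^n$ such that
\[
\pr sz=\pr cz/\delta\quad(z\in\ker(A)),\qquad s_ix_i\le1/\Lambda\quad(i\in L),\qquad\sum_{i\in[n]}|s_i|y_i\le2n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a step from $x$ to $x+\theta z$, and let $\lambda:=-\pr cz$. Each coordinate contributes at most $\Lambda$ to $\pi(y-x)$, so $\lambda\ge\delta/(n\Lambda)$. The excess stays positive, so $\theta\lambda<\delta$ and hence $\theta<n\Lambda$.

(i) Coordinate $i$ increases by at most $\theta/v_i$. This is at most $ny_i$ if $x_i\le2y_i$, and at most $y_i/(\Lambda M)$ otherwise. The second claim follows. For the first, consider the last iterate at which $x_i\le2y_i$. From then on $x_i\le(n+2)y_i+y_i/\Lambda$.

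(ii) The step is stopped by a coordinate $i$ with $z_i<0$ that reaches zero. It is trapped after the step, so it was already in $S$. Thus $0<x_i=\theta|z_i|\le\theta x_i/\Lambda$, that is, $\theta\ge\Lambda$. It follows that $\theta\lambda\ge\delta/n$ and $\lambda<\delta/\Lambda$.

Let $s$ be the vector in~\eqref{eq:dual} divided by $\delta$. By~\eqref{eq:weights}, we have $s_ix_i\le1$ for all $i$, $s_ix_i\le1/\Lambda$ for $i\in L$, and $s_iy_i\ge-1$ whenever $x_i\le2y_i$. We claim that
\[
s_i(x_i-y_i)\le2-|s_i|y_i\qquad\text{for all }i .
\]
If $s_i\ge0$, the left side is at most $1-|s_i|y_i$. If $s_i<0$ and $x_i>2y_i$, it is at most $-|s_i|y_i$. If $s_i<0$ and $x_i\le2y_i$, it is at most $|s_i|y_i\le1\le2-|s_i|y_i$. Summing over $i$ and using $\pr s{x-y}=1$ gives the last inequality of (ii).
\end{proof}

\begin{lemma}\label{lem:run}
There are at most $J_0$ consecutive idle steps.
\end{lemma}

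\begin{proof}
Consider $J\ge1$ consecutive idle steps, with iterates $x^{1},\dots,x^{J+1}$ and excesses $\delta_1>\dots>\delta_{J+1}>0$. The sets $S$ and $L$ are fixed during these steps. Put $h^a:=x^a-x^{a+1}$.

Fix $k\in[J]$, and let $s$ be the vector of Lemma~\ref{lem:idle}(ii) for the step from $x^k$. We first bound the contribution of $L$ to the products $\pr s{h^a}$ for $a\ge k$. From $x^k$ onwards, a coordinate $i\in L$ increases by at most $y_i/\Lambda$ in total. So it decreases by at most $x^k_i+y_i/\Lambda\le2x^k_i$ in total. Therefore
\begin{equation}\label{eq:L}
\sum_{a=k}^J\sum_{i\in L}(s_ih^a_i)^+\le\sum_{i\in L}\Bigl(2s_i^+x^k_i+\frac{s_i^-y_i}{\Lambda}\Bigr)\le\frac{4n}{\Lambda}=\frac1{2n}.
\end{equation}

Let $R:=\{i\in S:y_i>0\}$. The coordinates in $S\setminus R$ remain zero by Lemma~\ref{lem:idle}(i). Hence
\[
\xi_a:=\pr{s_R}{h^a_R}=\frac{\delta_a-\delta_{a+1}}{\delta_k}-\pr{s_L}{h^a_L}.
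\]
By~\eqref{eq:L} and Lemma~\ref{lem:idle},
\[
\xi_k\ge\frac1{2n},\qquad\sum_{a=k}^J\xi_a^-\le\frac1{2n},\qquad\sum_{a=k}^J\xi_a=\pr{s_R}{x^k_R-x^{J+1}_R}\le2n(n+3).
\]
In particular, $R\ne\emptyset$ and $\sum_{a\ge k}|\xi_a|\le2n(n+3)+1$.

For $1\le j\le J+1$, define the zonotope
\[
Z_j:=\prod_{i\in R}[0,y_i]+\sum_{a=j}^J[\zero,h^a_R]\subseteq\R^R .
\]
The range of $\pr{s_R}{\cdot}$ on $Z_{k+1}$ has length
\[
\sum_{i\in R}|s_i|y_i+\sum_{a>k}|\xi_a|\le2n+2n(n+3)+1\le7n^2 .
\]
Since $\xi_k\ge1/(2n)$, every chord of $Z_{k+1}$ parallel to $h^k_R$ has length at most $14n^3\|h^k_R\|_2$. Passing to $Z_k=Z_{k+1}+[\zero,h^k_R]$ lengthens each such chord by $\|h^k_R\|_2$. By Fubini's theorem,
\[
\vol(Z_k)\ge\Bigl(1+\frac1{14n^3}\Bigr)\vol(Z_{k+1}).
\]
This holds for every $k\in[J]$. The set $Z_{J+1}$ is a box with sides $y_i$, while $Z_1$ lies in a box with sides $(1+(n+3)J)y_i$ by Lemma~\ref{lem:idle}(i). So $J$ satisfies~\eqref{eq:J}.
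\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:target}]
At most $n$ of the $M$ steps are not idle. By Lemma~\ref{lem:run}, we get $M\le n+(n+1)J_0$, contrary to the choice of $M$. So the excess becomes nonpositive within $M$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set $K:=n^2\Lambda^2M=O(n^{11}\log n)$. For each coordinate, choose an approximation that attains $\slc_{1/2}(\mx_i,[0,g(x^\circ)])$. Together, their breakpoints cut $[0,g(x^\circ)]$ into at most $\Sigma$ intervals. Merge these into at most $\lceil\Sigma/\ell\rceil$ blocks, each made of at most $\ell$ consecutive intervals.

Suppose that the current gap lies in $(\hat g,\tilde g]$, where $[\hat g,\tilde g]$ is a block. For each $i$, take a feasible point of gap at most $\hat g$ that attains $\mx_i(\hat g)$, and let $y$ be the average of these $n$ points. Then $g(y)\le\hat g$ and $y\ge\mx(\hat g)/n$. Follow the steps of Proposition~\ref{prop:target} until the gap is at most $\hat g$.

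Each of these at most $M$ steps is a $K$-step with $v\le K/\mx(\hat g)$. It starts at a gap $g\le\tilde g$, so $\slc_{1/K}(\mx_i,[\hat g,g])\le\ell$ for all $i$. Hence it has look-ahead $\ell$. Repeating this for each block gives the theorem.
\end{proof}

\begin{thebibliography}{BDHM25}

\bibitem[ABGJ18]{ABGJ18}
X.~Allamigeon, P.~Benchimol, S.~Gaubert and M.~Joswig.
Log-barrier interior point methods are not strongly polynomial.
\emph{SIAM J. Appl. Algebra Geom.}, 2018.

\bibitem[ADL$^+$25]{ADL25}
X.~Allamigeon, D.~Dadush, G.~Loho, B.~Natura and L.~A.~V\'egh.
Interior point methods are not worse than simplex.
\emph{SIAM J. Comput.}, 2025.

\bibitem[AGV22]{AGV22}
X.~Allamigeon, S.~Gaubert and N.~Vandame.
No self-concordant barrier interior point method is strongly polynomial.
In \emph{STOC}, 2022.

\bibitem[AZ99]{AZ99}
N.~Amenta and G.~M.~Ziegler.
Deformed products and maximal shadows of polytopes.
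In \emph{Advances in Discrete and Computational Geometry}, AMS, 1999.

\bibitem[BDHM25]{BDHM25}
E.~Bach, Y.~Disser, S.~Huiberts and N.~Mosis.
An unconditional lower bound for the active-set method in convex quadratic maximization.
Preprint, 2025.

\bibitem[BFH15]{BFH15}
S.~Borgwardt, E.~Finhold and R.~Hemmecke.
On the circuit diameter of dual transportation polyhedra.
\emph{SIAM J. Discrete Math.}, 2015.

\bibitem[BN01]{BN01}
A.~Ben-Tal and A.~Nemirovski.
On polyhedral approximations of the second-order cone.
\emph{Math. Oper. Res.}, 2001.

\bibitem[DKK26]{DKK26}
D.~Dadush, S.~Kober and Z.~K.~Koh.
On circuit diameter and straight line complexity.
arXiv:2602.05699, 2026.

\bibitem[DKNV24]{DKNV24}
D.~Dadush, Z.~K.~Koh, B.~Natura and L.~A.~V\'egh.
On circuit diameter bounds via circuit imbalances.
\emph{Math. Program.}, 2024.

\bibitem[DNT08]{DNT08}
A.~Deza, E.~Nematollahi and T.~Terlaky.
How good are interior point methods? Klee--Minty cubes tighten iteration-complexity bounds.
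\emph{Math. Program.}, 2008.

\bibitem[Gol94]{Gol94}
D.~Goldfarb.
On the complexity of the simplex method.
In \emph{Advances in Optimization and Numerical Analysis}, Kluwer, 1994.

\bibitem[KM72]{KM72}
V.~Klee and G.~J.~Minty.
How good is the simplex algorithm?
In \emph{Inequalities III}, Academic Press, 1972.

\bibitem[KP11]{KP11}
V.~Kaibel and K.~Pashkovich.
Constructing extended formulations from reflection relations.
In \emph{IPCO}, 2011.

\bibitem[KV26]{KV26}
M.~Kaul and L.~A.~V\'egh.
Markov decision processes have exponential straight line complexity.
arXiv:2612.34243, 2026.

\bibitem[LTF26]{LTF26}
Y.~Li, J.~Tang and C.~Fang.
Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations.
arXiv:2612.15390, 2026.

\bibitem[MS00]{MS00}
S.~T.~McCormick and A.~Shioura.
Minimum ratio canceling is oracle polynomial for linear programming, but not strongly polynomial, even for networks.
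\emph{Oper. Res. Lett.}, 2000.

\bibitem[Nat26]{Nat26}
B.~Natura.
Circuit diameter of polyhedra is strongly polynomial.
arXiv:2602.06958, 2026.

\bibitem[Wal89]{Wal89}
C.~Wallacher.
A generalization of the minimum-mean cycle selection rule in cycle canceling algorithms.
Manuscript, TU Braunschweig, 1989.

\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:known}]
For a Wallacher step, take $\hat g=g$. Now consider a long step, in the notation of Section~\ref{sec:algs}. By~\eqref{eq:polar},
\begin{equation}\label{eq:N}
\mx_i(g')\le\frac{4g'}{g}\,\mx_i(g)\qquad\text{for all }i\in N,\ g'\in[\hat g,g].
\end{equation}
Both $\hat g$ and $g(y)$ are less than $g/(32n^2)$. For $i\in S$, \eqref{eq:N} therefore gives
\[
x_i\le3ny_i\le3n\,\mx_i\Bigl(\frac g{32n^2}\Bigr)\le\frac3{8n}\,\mx_i(g)<\frac{\mx_i(g)}3 .
\]
So no coordinate of $S$ is large, and the step is a $K$-step.

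For $i\in N$, \eqref{eq:N} also gives $\mx_i(g/K)\le\mx_i(g/16)\le\mx_i(g)/4$. So no coordinate of $N$ is stationary. Since $v$ is supported on $S\subseteq N$, the step is permissive.

Finally, $y'_N\ge\mx_N(\hat g)$ implies $v\le1/\mx(\hat g)$. By~\eqref{eq:polar}, each $\mx_i$ lies between an affine function and four times that function on $[\hat g,g]$. Hence the step has look-ahead $1$.
\end{proof}

\end{document}
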